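# SHARP BOUNDS FOR FINITE DUAL SETS IN REVERSE CONVEX DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singer's hyperplane theorem reduces minimization over the complement of a convex body $C\subset R^n$ to minimization over its support hyperplanes. We determine how many normals, fixed in advance, are needed for a duality gap at most $\varepsilon$, when $C$ is any summand of the unit ball and the objective is any 1-Lipschitz functional with a solution within distance 1 of $C$. The exact order is $\varepsilon^{-1}$ for $n=2$, $\varepsilon^{-1}\log(1/\varepsilon)$ for $n=3$, and $\varepsilon^{-(n-1)/2}$ for $n\ge4$. In $R^3$ we also show that bounds on higher derivatives of $C$ save at most a factor of order $\log\log(1/\varepsilon)$, and that quasi-uniform sets of normals need at least $c\,\varepsilon^{-4/3}$ elements.

## §1. Introduction

Let $F=R^n$ ($n\ge2$) be Euclidean space, with unit ball $B$ and unit sphere $S$. Given a "cavern" $C$, i.e., a non-empty compact convex subset of $F$, and a continuous functional $h:F\to R$, we consider the reverse convex problem

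$$(P)\qquad \alpha=\inf h(G),\qquad G=F\setminus C.\tag{1.1}$$

Let $\sigma_C(w)=\max_{y\in C}w\cdot y$. By a theorem of Singer ([12], theorem 5.2; for convex $h$, see [11]),

$$\alpha=\inf_{w\in S}\inf h(\Delta_{C,w}),\qquad \Delta_{C,w}=\{y\in F\mid w\cdot y=\sigma_C(w)\}.\tag{1.2}$$

The general scheme of [12] allows an arbitrary set $W$ of dual variables. We ask how small a set $W$ can replace $S$ in (1.2), if a gap $\varepsilon$ is tolerated. We have not found this question treated in the later work on reverse convex duality (see e.g. [8], [13]).

**Definition 1.1.** For a finite non-empty set $W\subset S$, the *dual problem* is

$$(Q_W)\qquad \beta=\min_{w\in W}\inf h(\Delta_{C,w}).\tag{1.3}$$

Let $L\ge1$. We call $h$ *admissible* if it is 1-Lipschitz and $h(x)=\alpha$ for some $x\in\overline G$ with $\operatorname{dist}(x,C)\le L$. We denote by $d_L(C,W)$ the supremum of $\beta-\alpha$ over all admissible $h$. For a cavern $K$, let

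$$N(K,\varepsilon,L)=\min\{|W| : d_L(C,W)\le\varepsilon\text{ for every summand }C\text{ of }K\},\tag{1.4}$$

where $C$ is a *summand* of $K$ if $K=C+C'$ for some cavern $C'$.

**Remark 1.1.** a) Like $S$ in (1.2), the set $W$ is chosen before $C$ and $h$. Only the normals are fixed; the hyperplanes in (1.3) support the actual cavern $C$.

b) Every cavern is a summand of itself. If $\sigma_C$ is of class $C^2$ off the origin, then $C$ is a summand of $B$ exactly when its principal radii of curvature are at most 1 (see [10], §3.2).

Our main result (theorem 3.2) is that for $0<\varepsilon\le1/2$ and $L\ge1$, up to factors depending only on $n$,

$$N(B,\varepsilon,L)\asymp\max_{K\subset B}N(K,\varepsilon,L)\asymp\Phi_n(\varepsilon,L):=\frac L\varepsilon+\begin{cases}0,&n=2,\\ \varepsilon^{-1}\log(1/\varepsilon),&n=3,\\ \varepsilon^{-(n-1)/2},&n\ge4.\end{cases}\tag{1.5}$$

The closest earlier result concerns half-spaces. If they replace the hyperplanes, as in [12], corollary 5.2, the question becomes one of polyhedral approximation. The order is then $\varepsilon^{-(n-1)/2}$ for all $n$, by the construction of Dudley [6] and Bronshtein–Ivanov [4]. Thus, for fixed $L$, hyperplanes are as economical as half-spaces if and only if $n\ge4$.

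The main point is the lower bound for $n=3$, where volume estimates give only $\varepsilon^{-1}$. Lower bounds of order $\varepsilon^{-1}\log(1/\varepsilon)$ are known for $\varepsilon$-nets of specially constructed finite sets [9], [7], and for stair-convex subsets of the square [5]. These do not apply here, but, like [5], we shall average over many scales.

In §2 we prove the upper bound and two elementary lower bounds. In §3 we prove the logarithmic lower bound. It holds even for caverns which differ from a given smooth, positively curved body by at most $(1+\eta)\varepsilon$ in Hausdorff distance and by at most $\eta$ in the radii of curvature, for any fixed $\eta>0$. In §4 we treat perturbations which are small in $C^k$, and in §5 separated sets of normals. We do not settle the case when $n=3$ and $W$ has to serve only one cavern (see remark 3.1).

Throughout, $|\cdot|$ denotes norm, cardinality or Lebesgue measure, according to the context, and $D(q,\rho)=\{w\in S : |w-q|\le\rho\}$. A set is *$\delta$-separated* if its points have mutual distances at least $\delta$. The letter $c$ denotes positive constants, which may change at each occurrence.

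## §2. Estimates in the general case

In this section $c$ depends only on $n$. For $x\in F$, let

$$f_{C,x}(w)=w\cdot x-\sigma_C(w)\qquad(w\in F).\tag{2.1}$$

This function is concave and positively homogeneous, so $f_{C,x}(w)+f_{C,x}(-w)\le0$.

**Lemma 2.1.** *We have*

$$d_L(C,W)=\max_{\substack{x\in\overline G\\ \operatorname{dist}(x,C)\le L}}\ \min_{w\in W}|f_{C,x}(w)|,\tag{2.2}$$

*and this gap is attained by a convex admissible functional.*

**Proof.** For $w\in S$ we have $|f_{C,x}(w)|=\operatorname{dist}(x,\Delta_{C,w})$. Hence, if $h$ and $x$ are as in definition 1.1, then $\beta\le\alpha+\min_{w\in W}|f_{C,x}(w)|$. For each $x$ occurring in (2.2), the functional $h(y)=|y-x|$ is admissible and gives equality. ∎

**Proposition 2.1.** *If $K\subset B$ is a cavern, $0<\varepsilon\le1/2$ and $L\ge1$, then $N(K,\varepsilon,L)\le c\,\Phi_n(\varepsilon,L)$.*

**Proof.** As in [6], [4], we use nets on a parallel surface. The points of $\Sigma=\partial(K+B)$ are uniquely of the form $z=p+w$, with $p\in K$, $w=w(z)\in S$ and $w\cdot p=\sigma_K(w)$. For two such points $(w-w')\cdot(p-p')\ge0$. Expanding $|z-z'|^2$, we get

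$$|w-w'|\le|z-z'|,\qquad (w-w')\cdot(p-p')\le|z-z'|^2.\tag{2.3}$$

Let $J$ be the least integer with $4^{-J}\le\varepsilon$, and let $Z_j$ be a maximal $2^{-j}$-separated subset of $\Sigma$ ($0\le j\le J$). The nearest point map of $K+B$ is 1-Lipschitz and maps $3S$ onto $\Sigma$, so $|Z_j|\le c2^{j(n-1)}$. Let $W$ consist of:

(i) for each $z\in Z_0$, an $\varepsilon/(L+2)$-net, with at most $cL/\varepsilon$ points, of a great circle through $w(z)$;

(ii) the vectors $w(z)$, $z\in Z_J$;

(iii) for each $j<J$ and each pair $z\in Z_j$, $z'\in Z_{j+1}$ with $|z-z'|\le\frac32 2^{-j}$, the normalizations of the points dividing $[w(z),w(z')]$ into $\lceil5\cdot4^{-j}/\varepsilon\rceil$ equal parts, endpoints included.

The segments in (iii) have length at most $3/2$, so their points have norm at least $1/2$. For given $j$, each $z$ occurs in at most $c$ pairs. Therefore

$$|W|\le c\Big(\frac L\varepsilon+2^{J(n-1)}+\frac1\varepsilon\sum_{j<J}2^{j(n-3)}\Big)\le c\,\Phi_n(\varepsilon,L).$$

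Now let $K=C+C'$, $x\in\overline G$, $t=\operatorname{dist}(x,C)\le L$ and $f=f_{C,x}$. Write $x=y_*+tw_*$, where $w_*$ is an outer unit normal of $C$ at $y_*\in C$. Choose $y_*'\in C'$ maximizing $w_*$ on $C'$. Then $z_*=y_*+y_*'+w_*\in\Sigma$.

Choose $z_j\in Z_j$ with $|z_j-z_*|\le2^{-j}$. Write $z_j=y_j+y_j'+w_j$, where $w_j=w(z_j)$ and $y_j,y_j'$ maximize $w_j$ on $C,C'$ respectively. The contributions of $C$ and $C'$ to the scalar product in (2.3) are both non-negative. Hence

$$0\le w_j\cdot(y_j-y_*)\le(w_j-w_*)\cdot(y_j-y_*)\le4^{-j},$$

$$0\le(w_{j+1}-w_j)\cdot(y_{j+1}-y_j)\le\tfrac94\,4^{-j}.\tag{2.4}$$

Since $f(w_j)=t\,w_j\cdot w_*-w_j\cdot(y_j-y_*)$ and $w_j\cdot w_*\ge1/2$, we obtain

$$t/2-4^{-j}\le f(w_j)\le t.\tag{2.5}$$

If $f(w_0)\ge0$, then $f(-w_0)\le0$, so $f$ has a zero on the great circle chosen through $w_0$. As $f$ is $(L+2)$-Lipschitz, $|f|\le\varepsilon$ at a point of type (i). If $f(w_J)\le0$, then $|f(w_J)|\le\varepsilon$ by (2.5).

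In the remaining case, $f(w_j)\le0<f(w_{j+1})$ for some $j<J$. By (2.5), $t\le2\cdot4^{-j}$, and hence

$$0<f(w_{j+1})-f(w_j)\le2\cdot4^{-j}.\tag{2.6}$$

Consider the concave function $\tau\mapsto f((1-\tau)w_j+\tau w_{j+1})$ on $[0,1]$. Since $x-y_i$ is a supergradient of $f$ at $w_i$, all its difference quotients lie between $(w_{j+1}-w_j)\cdot(x-y_{j+1})$ and $(w_{j+1}-w_j)\cdot(x-y_j)$. By (2.4) and (2.6), it is $5\cdot4^{-j}$-Lipschitz. It has a zero, so $|f|\le\varepsilon/2$ at one of the division points in (iii). Normalization at most doubles this value, and lemma 2.1 applies. ∎

**Proposition 2.2.** *If $0<\varepsilon\le1/2$ and $d_L(B,W)\le\varepsilon$, then $|W|\ge cL/\varepsilon$ and $|W|\ge c\,\varepsilon^{-(n-1)/2}$.*

**Proof.** By (2.2), the shell $1\le|x|\le1+L$ is covered by $|W|$ slabs of width $2\varepsilon$. It contains a ball of radius $L/2$, so a comparison of volumes gives the first bound. Also, for each $x\in S$ there is $w\in W$ with $w\cdot x\ge1-\varepsilon$. Thus the caps $D(w,\sqrt{2\varepsilon})$ cover $S$, which gives the second bound. ∎

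**Remark 2.1.** For the half-spaces $\{y\mid w\cdot y\ge\sigma_C(w)\}$ one needs only $f_{C,x}(w)\ge-\varepsilon$, so the points (ii) suffice, by (2.5). The same is true for hyperplanes if $h$ is convex and has an unconstrained minimum in $C$, since the two kinds of subproblems then have equal values. The lower bounds below concern the whole admissible class, or all of its convex members.

## §3. The lower bound in dimension three

From now on $n=3$, except in theorem 3.2. In §§3 and 4 we fix a cavern $C_0$ whose support function $\sigma$ is of class $C^2$ off the origin. We assume that its principal radii, i.e., the eigenvalues of $\nabla^2\sigma(w)$ on $w^\perp$ ($w\in S$), lie in $[a,b]$, where $a>0$. We also fix $0<\eta<\min(1,a)$, and write

$$f_x=f_{C_0,x},\qquad t(x)=\operatorname{dist}(x,C_0),\qquad p=\nabla\sigma.$$

We extend each $g\in C^\infty(S)$ to $F$ by positive homogeneity. Let $\|g\|_k$ be the maximum on $S$ of the operator norms of its derivatives of orders $0,\dots,k$. If $\|g\|_2\le\eta$, then $\sigma+g$ has a positive semi-definite Hessian off the origin. It is therefore the support function of a cavern $C_g$, whose principal radii differ from those of $C_0$ by at most $\eta$. The Hausdorff distance between $C_g$ and $C_0$ is $\|g\|_0$, and $f_{C_g,x}=f_x-g$.

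For $q\in S$, the *coordinates of $x$ at $q$* are the pair $(s,v)\in R\times q^\perp$ such that $x=p(q)+sq+v$. Thus $s=f_x(q)$, $dx=ds\,dv$, and

$$f_x(w)=s\,q\cdot w+v\cdot w-e(w),\qquad e(w)=\sigma(w)-w\cdot p(q).\tag{3.1}$$

**Lemma 3.1.** *Let $0<t=t(x)\le1$, let $(s,v)$ be the coordinates of $x$ at $q$, and let $A=1+4b$.*

a) *We have $|v|\le A$ and, for $w,w'\in D(q,\rho)$,*

$$|f_x(w)-f_x(w')-v\cdot(w-w')|\le A\rho|w-w'|,\tag{3.2}$$

$$|f_x(w)-s-v\cdot w|\le A\rho^2.\tag{3.3}$$

b) *If $|s|\le t/2$, then $at\le|v|^2\le3(b+1)t$.*

**Proof.** The functions $\sigma-a|\cdot|$ and $b|\cdot|-\sigma$ are convex. Comparing them with their tangent linear functions at $q$, we get

$$p(q)-aq+aB\subset C_0\subset p(q)-bq+bB.\tag{3.4}$$

a) By (3.4), $|s|,|v|\le1+2b$. On $D(q,\rho)$ we have $|\nabla e|=|p-p(q)|\le2b\rho$. Since $e$ is convex, $|e(w)-e(w')|\le2b\rho|w-w'|$. Also $q\cdot w=1-|w-q|^2/2$, whence

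$$|q\cdot(w-w')|\le\rho|w-w'|.\tag{3.5}$$

Now (3.1) gives (3.2), and the case $w'=q$ gives (3.3).

b) By (3.4), $(a+t)^2\le(a+s)^2+|v|^2$ and $(b+s)^2+|v|^2\le(b+t)^2$. Thus

$$(t-s)(2a+t+s)\le|v|^2\le(t-s)(2b+t+s),$$

and b) follows. ∎

The next lemma shows that the planes passing near $x$ can be pushed away, if their normals form isolated clusters. Let

$$W_x=\{w\in W : |f_x(w)|\le3\varepsilon\}.$$

We call $x$ *$\ell$-good* if all $w,w'\in W_x$ with $|w-w'|\le\ell$ satisfy

$$|w-w'|\le\ell/8\quad\text{and}\quad|f_x(w)-f_x(w')|\le\eta\varepsilon/2.\tag{3.6}$$

**Lemma 3.2.** *For each integer $k\ge2$ there is a constant $A_k$ with the following property. If $0<\ell\le1$, $A_k\varepsilon\ell^{-k}\le\eta$, and there is an $\ell$-good point $x$ with $2\varepsilon<t(x)\le1/2$, then there is $g\in C^\infty(S)$ such that*

$$\|g\|_0\le(1+\eta)\varepsilon,\qquad\|g\|_k\le\eta,\qquad d_1(C_g,W)>\varepsilon.\tag{3.7}$$

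**Proof.** Let $\{q_i\}$ be a maximal subset of $W_x$ with mutual distances greater than $\ell$. Choose signs $\theta_i=\pm1$ with $\theta_if_x(q_i)\ge0$. Choose smooth $\psi_i:S\to[0,1]$, equal to 1 on $D(q_i,\ell/8)$ and supported in $D(q_i,\ell/4)$, with $\|\psi_i\|_k\le A_k\ell^{-k}/2$. Put

$$g=-(1+\eta)\varepsilon\sum_i\theta_i\psi_i.$$

The supports are disjoint, so the first two inequalities of (3.7) hold.

If $w\in W_x$, then $|w-q_i|\le\ell$ for some $i$. By (3.6), $\psi_i(w)=1$ and

$$\theta_i(f_x(w)-g(w))\ge-\eta\varepsilon/2+(1+\eta)\varepsilon>\varepsilon.$$

If $w\in W\setminus W_x$, then $|f_x(w)-g(w)|>3\varepsilon-2\varepsilon=\varepsilon$. Finally, $0<\operatorname{dist}(x,C_g)\le1$, so lemma 2.1 applies. ∎

We shall find a good point by means of the following estimate. Its essential feature is that the integral extends over all scales of $|v|$, while the bound is linear in $|Y|$.

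**Lemma 3.3.** *Let $Y\subset R^2$ be finite and $\lambda,\theta>0$. Let $E_Y$ be the set of all $(s,v)\in R\times R^2$ for which there exist $y,y'\in Y$ with*

$$|s+v\cdot y|\le\lambda,\qquad|s+v\cdot y'|\le\lambda,\qquad|v\cdot(y-y')|\ge\theta\lambda.$$

*Then*

$$\int_{E_Y}\frac{ds\,dv}{|v|^2}\le\frac{8\pi\lambda}{\theta}\,|Y|.\tag{3.8}$$

**Proof.** Fix a unit vector $\omega\in R^2$ and let $T=\{\omega\cdot y\mid y\in Y\}$. For $\delta>0$, let $E_\omega(\delta)$ be the set of $\tau\in R$ such that $[\tau-\delta,\tau+\delta]$ contains two points of $T$ at distance at least $\theta\delta$. Let $U(\delta)$ be the union of those intervals between consecutive points of $T$ whose length is at most $2\delta$.

If $\tau\in E_\omega(\delta)$, then $|U(\delta)\cap[\tau-\delta,\tau+\delta]|\ge\theta\delta$. Integrating in $\tau$, we get $\theta|E_\omega(\delta)|\le2|U(\delta)|$. An interval of length $\gamma$ contributes $\gamma\int_{\gamma/2}^\infty\delta^{-2}d\delta=2$ to $\int_0^\infty|U(\delta)|\delta^{-2}d\delta$. Hence

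$$\int_0^\infty|E_\omega(\delta)|\,\frac{d\delta}{\delta^2}\le\frac{4|Y|}\theta.$$

Now substitute $v=\lambda\omega/\delta$ and $s=-\lambda\tau/\delta$. The condition $(s,v)\in E_Y$ becomes $\tau\in E_\omega(\delta)$, and $|v|^{-2}ds\,dv$ becomes $\lambda\delta^{-2}d\tau\,d\delta\,d\omega$. Integration in $\omega$ gives (3.8). ∎

**Theorem 3.1.** *There are $c_0,\varepsilon_0>0$, depending only on $C_0$ and $\eta$, such that if $0<\varepsilon\le\varepsilon_0$ and*

$$|W|\le c_0\,\varepsilon^{-1}\log(1/\varepsilon),$$

*then some $g\in C^\infty(S)$ satisfies (3.7) with $k=2$.*

**Proof.** Here $c$ depends on $C_0$ and $\eta$, and $\varepsilon$ is sufficiently small. Fix $M\ge1$ with $A_2/M^2\le\eta$, and put

$$\ell=M\sqrt\varepsilon,\qquad\kappa=\frac{\eta}{8AM^2},\qquad\lambda=(4+4AM^2)\varepsilon,\qquad\theta=\frac{\kappa\varepsilon}{16\lambda}.$$

Note that $\kappa$ and $\theta$ do not depend on $\varepsilon$. By lemma 3.2, it is enough to find an $\ell$-good point in

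$$\Omega=\{x\mid\varepsilon^{1/4}\le t(x)\le1/2\}.$$

We give $\Omega$ the measure $d\mu=dx/t(x)$. Each outer parallel surface of $C_0$ has area at least that of $\partial C_0$, so the coarea formula gives

$$\mu(\Omega)\ge c\log(1/\varepsilon).\tag{3.9}$$

Let $Q$ be a maximal $\ell$-separated subset of $S$. For $q\in Q$, let $\Omega_q$ be the set of $x\in\Omega$ for which some pair $w,w'\in W_x\cap D(q,2\ell)$ violates (3.6). Every point of $\Omega$ which is not $\ell$-good belongs to some $\Omega_q$. We claim that

$$\mu(\Omega_q)\le c\,\varepsilon\,|W\cap D(q,2\ell)|.\tag{3.10}$$

Let $Y$ be the orthogonal projection of $W\cap D(q,2\ell)$ on $q^\perp$. Choose orthogonal vectors $\xi_1,\xi_2\in q^\perp$ of length $\varepsilon/(2\ell)$, and let $\xi_0=0$. Let $x\in\Omega_q$ have coordinates $(s,v)$ at $q$, let $w,w'$ be a pair as above, and let $y,y'\in Y$ be their projections. By (3.3) and $|y|,|y'|\le2\ell$,

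$$|s+(v+\xi_i)\cdot y|\le\lambda,\qquad|s+(v+\xi_i)\cdot y'|\le\lambda\qquad(i=0,1,2).\tag{3.11}$$

We distinguish two cases.

1) If $|w-w'|\le\kappa\ell$, then it is the second inequality of (3.6) that fails. By (3.2),

$$|v\cdot(y-y')|\ge\eta\varepsilon/2-2A\kappa\ell^2=\eta\varepsilon/4\ge\theta\lambda.$$

2) If $|w-w'|>\kappa\ell$, then $|y-y'|\ge\kappa\ell/2$, by (3.5). Hence $|\xi_i\cdot(y-y')|\ge\kappa\varepsilon/8=2\theta\lambda$ for $i=1$ or $i=2$. For this $i$, at least one of $|v\cdot(y-y')|$ and $|(v+\xi_i)\cdot(y-y')|$ is at least $\theta\lambda$.

In both cases, $(s,v+\xi_i)\in E_Y$ for some $i\in\{0,1,2\}$.

Furthermore, (3.11) gives $|s|\le\lambda+2A\ell\le t(x)/2$. By lemma 3.1 b), $|v|\ge\sqrt a\,\varepsilon^{1/8}\ge2|\xi_i|$, and

$$\frac1{t(x)}\le\frac{3(b+1)}{|v|^2}\le\frac{12(b+1)}{|v+\xi_i|^2}.$$

Applying (3.8) to each of the three translates of $E_Y$, we obtain (3.10).

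The caps $D(q,2\ell)$, $q\in Q$, have bounded overlap. Hence $\sum_q\mu(\Omega_q)\le c\varepsilon|W|$. By (3.9), this is less than $\mu(\Omega)$ when $c_0$ is small. ∎

Combining the above results, we obtain

**Theorem 3.2.** *For each $n\ge2$ there is $c_n\ge1$ such that, for $0<\varepsilon\le1/2$ and $L\ge1$,*

$$c_n^{-1}\Phi_n(\varepsilon,L)\le N(B,\varepsilon,L)\le\max_{K\subset B}N(K,\varepsilon,L)\le c_n\Phi_n(\varepsilon,L).$$

*For $n\ne3$, the lower bound holds even if $W$ has to serve only the cavern $B$.*

**Proof.** Propositions 2.1 and 2.2 give everything except the logarithmic term in the lower bound for $n=3$. For this, apply theorem 3.1 to $C_0=\frac12B$ and $\eta=1/4$. The principal radii of $C_g$ lie in $[1/4,3/4]$, so $C_g$ is a summand of $B$; also, $d_L\ge d_1$. The range $\varepsilon_0<\varepsilon\le1/2$ is covered by enlarging $c_3$. ∎

**Remark 3.1.** The perturbation is essential to our proof. For the single cavern $B\subset R^3$ and $L=1$, we know only that the least $|W|$ lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-1}\log(1/\varepsilon)$. Here one has to meet a three-parameter family of spherical zones of area comparable to $\varepsilon$. This resembles the Danzer–Rogers problem for convex subsets of the square (see [14]).

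## §4. Smoother perturbations

The function $g$ of theorem 3.1 varies on the scale $\sqrt\varepsilon$, so its third derivatives may be large. We now show that bounds on any fixed number of derivatives change the answer very little.

**Theorem 4.1.** *For each integer $k\ge2$ there are $c_0,\varepsilon_0>0$, depending only on $C_0$, $\eta$ and $k$, such that if $0<\varepsilon\le\varepsilon_0$ and*

$$|W|\le c_0\,\frac{\log(1/\varepsilon)}{\varepsilon\,\log\log(1/\varepsilon)},$$

*then some $g\in C^\infty(S)$ satisfies (3.7).*

**Proof.** Here $c$ depends only on $C_0$, and $\varepsilon$ is sufficiently small. We may assume $c_0\le1$. Put

$$\Lambda=\log(1/\varepsilon),\qquad M=\Lambda^3,\qquad\ell=\varepsilon^{1/(2k)},\qquad J=\Big\lfloor\frac{\Lambda}{24k\log\Lambda}\Big\rfloor.$$

Then $M^J\le\ell^{-1/4}$ and $A_k\varepsilon\ell^{-k}\le\eta$. Again we look for an $\ell$-good point.

1) *Choice of a scale.* Call $Z\subset S$ *$r$-sparse* if

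$$\operatorname{diam}Z'\ge r(|Z'|-1)$$

for every non-empty $Z'\subset Z$ of diameter at most $4\ell$. By successive enlargement, choose $Z_J\subset\dots\subset Z_0\subset W$ so that each $Z_j$ is a maximal $\varepsilon M^j$-sparse subset of $W$. For some $j<J$, the set $E=Z_j\setminus Z_{j+1}$ has at most $|W|/J$ elements. Fix this $j$ and put

$$Z=Z_{j+1},\qquad r=\varepsilon M^j,\qquad u=\gamma M^{-j},$$

where $\gamma\in(0,1/2]$ will be chosen in terms of $C_0$ and $\eta$. Then $ur=\gamma\varepsilon$. Moreover, $r/\ell$ and $\ell/u^2$ tend to 0 with $\varepsilon$, uniformly in $j$.

2) *The points far from $Z$.* Let $w\in W$ be at distance greater than $3r$ from $Z$. We claim that for some $\rho\in[r,4\ell]$,

$$|E\cap D(w,\rho)|\ge\rho/(2r).\tag{4.1}$$

If $w\in Z_j$, then $w\in E$, and we take $\rho=r$. Otherwise, by maximality, there is a non-empty $Z'\subset Z_j$ such that $d=\operatorname{diam}(Z'\cup\{w\})$ satisfies $d\le4\ell$ and $d<r|Z'|$. If $|Z'|\le3$, then $Z'\cap Z=\emptyset$. If $|Z'|\ge4$, then, since $Z$ is $Mr$-sparse,

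$$|Z'\cap Z|\le1+d/(Mr)\le|Z'|/2.$$

In either case, $\rho=\max(d,r)\le r|Z'|$ satisfies (4.1).

By the finite Vitali covering lemma, there is a disjoint subfamily of these caps whose triples cover all such $w$. Thus all such $w$ lie in at most $|E|$ "exceptional" caps, whose radii are at most $12\ell$ and have sum at most $6r|E|$.

3) *A random point.* Choose $x$ uniformly in $\{u^2\le t(x)\le2u^2\}$, a set of volume at least $cu^2$.

Suppose that a cap $D(q,\rho)$, $\rho\le12\ell$, contains a point where $|f_x|\le4\varepsilon$. By (3.3), the coordinates of $x$ at $q$ satisfy

$$|s|\le4\varepsilon+|v|\rho+A\rho^2\le c\ell\le t(x)/2.$$

Lemma 3.1 b) gives $|v|\le cu$, and therefore $|s|\le c(\varepsilon+u\rho)$. So this event has probability at most $c(\varepsilon+u\rho)$. Consequently, $W_x$ meets an exceptional cap with probability at most

$$c(\varepsilon+6ur)|E|\le c\varepsilon|W|/J.\tag{4.2}$$

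Next let $q,q'\in Z$ with $0<\rho=|q-q'|\le2\ell$, and suppose that $|f_x|\le4\varepsilon$ at both points. The coordinates at $q$ satisfy $|s|\le4\varepsilon$ and $|v|\le cu$. The projection of $q'$ on $q^\perp$ has length at least $\rho/2$. So, for fixed $s$, (3.1) confines $v$ to a strip of width at most $16\varepsilon/\rho$. This event therefore has probability at most $c\varepsilon^2/(u\rho)$.

By sparseness, if the $i$-th nearest neighbour of $q$ in $Z$ is at distance $\rho\le2\ell$, then $2\rho\ge Mri$. Hence the probability that the last event occurs for some pair is at most

$$c|W|\,\frac{\varepsilon^2}{uMr}\,(1+\log|W|)\le\frac{c}{\gamma\Lambda}.\tag{4.3}$$

For $c_0$ and $\varepsilon$ small, the bounds (4.2) and (4.3) are both less than $1/2$. Fix a point $x$ for which neither event occurs.

4) *Conclusion.* Every $w\in W_x$ now lies within $3r$ of some $q(w)\in Z$. Lemma 3.1, applied to the coordinates at $w$, gives

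$$|f_x(w)-f_x(q(w))|\le cur=c\gamma\varepsilon\le\eta\varepsilon/4,$$

if $\gamma$ is small enough. In particular, $|f_x(q(w))|\le4\varepsilon$.

If $w,w'\in W_x$ and $|w-w'|\le\ell$, then $|q(w)-q(w')|\le2\ell$. By the choice of $x$, it follows that $q(w)=q(w')$. Thus $|w-w'|\le6r\le\ell/8$ and $|f_x(w)-f_x(w')|\le\eta\varepsilon/2$. So $x$ is $\ell$-good, and lemma 3.2 applies. ∎

## §5. The particular case of separated dual sets

The sets of proposition 2.1 are concentrated along arcs, with different spacings at different scales. We now show that in $R^3$ evenly spread normals lose a power of $\varepsilon$. All constants in this section are absolute.

We shall use the following case of the Erdős–Lovász local lemma (see [1], chapter 5). If each of finitely many events has probability at most $1/9$, and is independent of the family formed by all but at most two of the others, then with positive probability none of them occurs.

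**Theorem 5.1.** *Let $n=3$. There are $c',c'',\delta_0>0$ such that, for $0<\delta\le\delta_0$:*

a) *For every $\delta$-separated $W\subset S$ there is a summand $C$ of $B$ with $d_1(C,W)\ge c'\delta^{3/2}$.*

b) *There is a $\delta$-separated $W\subset S$ such that $d_1(C,W)\le c''\delta^{3/2}$ for every summand $C$ of $B$.*

**Proof.** a) Take $C_0=\frac12B$ and $x=(0,0,1)$, so that $f_x(w)=w_3-\frac12$ on $S$. Choose an integer $m$ with $\ell=2\pi/m\in[\sqrt\delta,2\sqrt\delta]$, and let $\varphi$ denote longitude. Take a smooth partition of unity $\psi_i(\varphi)$ ($i$ modulo $m$), with $\psi_i$ supported in $[(i-1)\ell,(i+1)\ell]$ and $|\psi_i^{(j)}|\le c\ell^{-j}$ for $j\le2$. Fix a smooth $\chi:R\to[0,1]$, equal to 1 on $[3/8,5/8]$ and supported in $[1/4,3/4]$.

Let $\lambda=\gamma\delta$, let $a_i$ be independent and uniform in $[-\lambda,\lambda]$, and put

$$g(w)=\chi(w_3)\sum_ia_i\psi_i(\varphi).$$

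For a small absolute constant $\gamma$ we always have $\|g\|_2\le1/4$. Then $C_g$ is a summand of $B$, and $0<\operatorname{dist}(x,C_g)\le1$.

Let $\varepsilon=c'\delta^{3/2}\le\lambda$. Let $\mathcal A_i$ be the event that $|f_x(w)-g(w)|\le\varepsilon$ for some $w\in W$ with longitude in $[i\ell,(i+1)\ell]$. Only points with $|w_3-\frac12|\le2\lambda$ can cause this event. By separation, the sector contains at most $c\ell/\delta$ such points. At each of them $\chi=1$, and one of $\psi_i,\psi_{i+1}$ is at least $1/2$. So each causes $\mathcal A_i$ with probability at most $2\varepsilon/\lambda$. Hence

$$\operatorname{Prob}(\mathcal A_i)\le c\,\ell\varepsilon/(\delta\lambda)\le1/9,$$

if $c'$ is small. The event $\mathcal A_i$ depends only on $a_i$ and $a_{i+1}$. By the local lemma, some $g$ avoids all these events, and then $d_1(C_g,W)>\varepsilon$.

b) We use a nearly tangent row of points, as in the classical estimate for gaps between sums of two squares [2]; see also [3].

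Fix a finite $\pi/8$-net $\mathcal E$ of $S$ for the geodesic distance, and let $\rho=M\delta$, with $M$ a large constant. About each $e\in\mathcal E$ draw the circles whose geodesic radii are the multiples of $\rho$ in $[\pi/16,7\pi/16]$. Cut them into arcs of length between $\rho$ and $2\rho$.

Each arc is within distance $\rho$ of at most $c$ other arcs, and a cap of radius $\delta$ meets an arc in length at most $c\delta$. So, for $M$ large, we can choose successively one point on each arc to obtain a $\delta$-separated set $W$.

Let $C$ be a summand of $B$, let $x\in\overline G$ with $\operatorname{dist}(x,C)\le1$, and let $f=f_{C,x}$. Then $f$ is 3-Lipschitz. Since both $\sigma_C$ and $|\cdot|-\sigma_C$ are convex, $\nabla f$ exists and is $c$-Lipschitz on $S$.

The closed convex cone $P=\{f\ge0\}$ meets $S$. If $P=F$, then $f=0$, and there is nothing to prove. Otherwise $P$ lies in a half-space, so the geodesic distance to $P\cap S$ takes the value $\pi/4$. Hence some $e\in\mathcal E$ is at distance $\vartheta\in[\pi/8,3\pi/8]$ from $P\cap S$.

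Let $\Gamma$ be the first of our circles about $e$ with radius at least $\vartheta$. Since $f\le0$ on the circle of radius $\vartheta$, we have $f\le3\rho$ on $\Gamma$. Also $\Gamma\not\subset P$, because $e\notin P$ is a positive combination of points of $\Gamma$.

Suppose first that $\Gamma$ meets $P$. Then $f$ has a zero on $\Gamma$. Parametrize $\Gamma$ periodically by arc length $\tau$ from this zero. Then

$$f'(0)\tau-c\tau^2\le f(\tau)\le3\rho\qquad(\tau\in R),$$

whence $|f'(0)|\le c\sqrt\rho$. Thus $|f|\le c\rho^{3/2}$ at the point chosen on the arc containing the zero.

Suppose now that $\Gamma$ misses $P$. The maximum of $f$ on the cap about $e$ bounded by $\Gamma$ is then attained at an interior point $w_1\in P$, where the spherical gradient of $f$ vanishes. This point is within $\rho$ of $\Gamma$, hence within $3\rho$ of some $w\in W\cap\Gamma$. Therefore

$$0>f(w)\ge f(w_1)-c\rho^2\ge-c\rho^2.$$

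In both cases $\min_W|f|\le c\delta^{3/2}$, and lemma 2.1 applies. ∎

**Remark 5.1.** Consider the summands of $B\subset R^3$, with $L=1$. By theorem 3.2, the smallest worst-case gap obtainable with $N$ normals has order $(\log N)/N$. Quasi-uniform sets of $N$ normals are $cN^{-1/2}$-separated. By theorem 5.1 a), their worst-case gap is at least $cN^{-3/4}$, so they need $N\ge c\,\varepsilon^{-4/3}$ to reach the gap $\varepsilon$.

## REFERENCES

[1] N. Alon and J. H. Spencer, The probabilistic method. 4th ed., Wiley, Hoboken, 2016.

[2] R. P. Bambah and S. Chowla, On numbers which can be expressed as a sum of two squares. Proc. Nat. Inst. Sci. India 13 (1947), 101–103.

[3] J. Beck and W. W. L. Chen, Irregularities of distribution. Cambridge Univ. Press, 1987 (for background on well-distributed point sets).

[4] E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra. Siberian Math. J. 16 (1975), 852–853.

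[5] B. Bukh, J. Matoušek and G. Nivasch, Lower bounds for weak epsilon-nets and stair-convexity. Israel J. Math. 182 (2011), 199–228.

[6] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974), 227–236.

[7] I. Hoshen and W. Samotij, Optimal lower bounds for epsilon-nets for lines in the plane. Preprint, arXiv:2608.11457 (2026).

[8] B. Lemaire, Duality in reverse convex optimization. SIAM J. Optim. 8 (1998), 1029–1037.

[9] J. Pach and G. Tardos, Tight lower bounds for the size of epsilon-nets. J. Amer. Math. Soc. 26 (2013), 645–658.

[10] R. Schneider, Convex bodies: the Brunn–Minkowski theory. 2nd ed., Cambridge Univ. Press, 2014.

[11] I. Singer, Minimization of continuous convex functionals on complements of convex subsets of locally convex spaces. Math. Operationsforsch. Stat. Ser. Optim. 11 (1980), 221–234.

[12] I. Singer, Optimization by level set methods. VI: Generalizations of surrogate type reverse convex duality. In: Two papers on optimization, Preprint INCREST (Bucharest) 74/1985.

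[13] I. Singer, Duality for nonconvex approximation and optimization. Springer, New York, 2006.

[14] Y. Solomon and B. Weiss, Dense forests and Danzer sets. Ann. Sci. Éc. Norm. Supér. (4) 49 (2016), 1053–1074.
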